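# ON THE BEST ACHIEVABLE EXCESS-RISK AT EVERY NODE OF A NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, with its sharp constant, the excess-risk that networked online learners can reach on strongly convex risks. By iteration $i$, only a certain number $V_k(i)$ of samples can have influenced node $k$. This limits its excess-risk to about $\Gamma/V_k(i)$, where $\Gamma$ is the Cramér–Rao constant. We give a strategy under which all nodes meet this limit simultaneously, up to a delay of $o(i)$, using one gradient and one broadcast vector per node per iteration. The guarantee holds on every connected network of size $N$ and diameter $D$ once $i\gg\min\{D+\log\log N,\sqrt N\}$. On grid-like networks it holds at any prescribed time $i\gg1$, whatever the value of $N$. In particular, if $\log\log N=O(D)$, all nodes can match the optimal centralized excess-risk $\Gamma/(Ni)$ if and only if $i\gg D$. At all times beyond order $\log\log N$, a slowdown by a constant factor suffices, and on some networks it cannot be avoided.

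***Index Terms*—** distributed learning, excess-risk, statistical efficiency, transient time, minimax bounds.

## 1. INTRODUCTION

Consider $N\ge2$ learners on a connected undirected graph with hop distance $d(k,\ell)$ and diameter $D$. Node $k$ receives samples $x_{k,i}$, $i=1,2,\ldots$, which are independent and identically distributed over nodes and time. All nodes seek the minimizer $w^o\in\mathbb R^M$ of the risk $J(w)\triangleq\mathbb E\,Q(w,x)$, where $Q$ is a loss function. The estimate $w_{k,i}$ of node $k$ is judged by

$$\mathrm{ER}_k(i)\triangleq\mathbb E\{J(w_{k,i})-J(w^o)\}\qquad\text{[excess-risk]}\tag{1}$$

Towfic, Chen and Sayed [1] studied the recursion

$$w_{k,i}=\sum_{\ell}a_{\ell k}\Big(w_{\ell,i-1}-\frac{\mu}{i}\nabla_wQ(w_{\ell,i-1},x_{\ell,i})\Big)\qquad\text{[diffusion]}\tag{2}$$

Their main result, Theorem 2 of [1], approximates $\mathrm{ER}_k(i)$ by $\mu\mathsf{Tr}(R_v)/(4Ni)$ for the best weights $a_{\ell k}$, a fixed network and large $i$. Here $R_v$ is the covariance of the gradient noise at $w^o$. The exact limit was found later in [2]. If $H\triangleq\nabla^2J(w^o)$ has eigenpairs $(\lambda_m,\phi_m)$ with $2\mu\lambda_m>1$, then

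$$\mathrm{ER}_k(i)\sim\frac{\Gamma_\mu}{Ni},\qquad \Gamma_\mu\triangleq\sum_{m=1}^M\frac{\mu^2\lambda_m\,\phi_m^{\mathsf T}R_v\phi_m}{2(2\mu\lambda_m-1)}\tag{3}$$

Since $(\mu\lambda_m)^2\ge2\mu\lambda_m-1$, this constant is at least that of an efficient centralized estimator [3]:

$$\Gamma\triangleq\tfrac12\mathsf{Tr}(H^{-1}R_v)\qquad\text{[efficient constant]}\tag{4}$$

Information travels one hop per iteration, so a node cannot use all $Ni$ samples. The sample $x_{\ell,j}$ can affect $w_{k,i}$ only if $j\le i$ and $d(k,\ell)\le i-j+1$. We call these pairs $(\ell,j)$ the *cone* of $(k,i)$. If $B_k(s)$ denotes the set of nodes within distance $s$ of $k$, the cone has size

$$V_k(i)\triangleq\sum_{s=1}^{i}|B_k(s)|\qquad\text{[reachable samples]}\tag{5}$$

We ask whether each node can do as well as an efficient estimator that holds its entire cone, when gradients and messages are limited as in (2). Our main result, Theorem 2, gives

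$$\mathrm{ER}_k(i)\le\frac{\Gamma}{V_k((1-\delta)i)}\quad\text{for all }k\tag{6}$$

Here $\delta$ is of the order of a power of $\tau/i$, and $\tau=O(\min\{D+\log\log N,\sqrt N\})$ is a covering parameter of the graph. The hidden constants do not depend on the network. Theorem 3 shows that no strategy can guarantee less than $\Gamma/(V_k(i)+O(1))$. Compared with (3), the constant is optimal and the time needed to reach the centralized level is optimal. The bound also describes each node before that time.

Efficient limit laws are known for fixed networks [4, 5], and for aggregated estimators with a growing number of nodes [6]. For recursions such as (2), the order $1/(Ni)$ is reached after $O(N/g^2)$ iterations, where $g$ is the spectral gap [7]; bounds that use the whole spectrum appear in [8]. Accelerated methods need $g^{-1/2}$ iterations up to logarithmic factors [9, 10]. They allow heterogeneous data, which we do not, but they do not identify the constant. Tree-based methods [11, 12] replace the gap by graph distances, and [12] obtains nearly optimal orders of complexity for one well-placed output node. The cone is a known benchmark for linear problems. It is attained for Gaussian estimation on trees [13] and used for mean estimation on tree-like graphs [14], and a static version appears in [15]. We know of no earlier result that attains it at all nodes for general losses and graphs with cycles.

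We borrow Newton corrections of a pilot estimate [16], finite-difference curvature estimates [17], averaging of nearly unbiased estimates [18], pipelined flooding [19], and partitions into $\sqrt N$ clusters [20]. The main new device is a nested sequence of subtrees. Halving the height of a tree need cost only a square root in its size, while a Newton step squares the error. Matching these two facts lets all Newton steps together run in time proportional to one traversal of the tree.

## 2. NETWORK MODEL AND ALGORITHM

In iteration $i$, each node chooses a point, evaluates $\nabla_wQ(\cdot,x_{k,i})$ there, and broadcasts at most one vector of $\mathbb R^M$ to its neighbors. It then forms $w_{k,i}$. Both the upper and the lower bounds allow the strategy to depend on the topology.

We extend (5) to real $t\ge0$ by $V_k(t)=\sum_\ell\big(t-(d(k,\ell)-1)_+\big)_+$. This function is increasing and convex, and $V_k(0)=0$. It satisfies

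$$V_k(t)\ge\max\{t,\,N(t-D)\},\qquad V_k(at)\le aV_k(t)\quad(0\le a\le1)\tag{7}$$

Our regularity conditions are those used to prove (3) in [2], collected under one known bound $\Lambda\ge2$. The conditions on $\|w^o\|$ and $\mathsf{Tr}(R_v)$ only fix the scale.

**Assumption 1.** *The risk is twice continuously differentiable, $\|w^o\|\le\Lambda$, and for all $w$,*

$$\Lambda^{-1}I\le\nabla^2J(w)\le\Lambda I,\qquad\|\nabla^2J(w)-H\|\le\Lambda\|w-w^o\|$$

**Assumption 2.** *The noise $v(w,x)\triangleq\nabla_wQ(w,x)-\nabla J(w)$ has zero mean, and $\mathbb E\|v(w,x)\|^4\le\Lambda^4(1+\|w-w^o\|)^4$. Its covariance $R(w)$, with $R_v=R(w^o)$, satisfies $\mathsf{Tr}(R_v)\ge1/\Lambda$ and, for some $\gamma\in(0,1]$,*

$$\|R(w)-R_v\|\le\Lambda\|w-w^o\|^\gamma\quad\text{whenever }\|w-w^o\|\le1$$

The letter $C$ denotes positive constants that depend only on $(\Lambda,M,\gamma)$ and may change between occurrences. For $u=w-w^o$ and $\rho(u)\triangleq\nabla J(w)-Hu$, Assumption 1 gives

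$$\|\rho(u)\|\le\Lambda\min\{\|u\|,\|u\|^2\},\qquad J(w)-J(w^o)\le\tfrac12\|u\|_H^2+\Lambda\|u\|^3\tag{8}$$

where $\|u\|_H^2=u^{\mathsf T}Hu$. The excess-risk is therefore controlled by a weighted mean-square error and a higher moment.

A *$P$-cell* is a rooted tree in the network with height at most $P$ and at most $2^{2^P}$ nodes. For an integer $\tau\ge2$ and a horizon $1\le T\le\infty$, a *$(\tau,T)$-partition* divides the nodes into $\tau$-cells so that every ball $B_k(T)$ contains at most $\tau$ roots. Let $\tau_T$ be the least $\tau$ for which one exists. We call the network *$\beta$-doubling* if $|B_k(2s)|\le2^\beta|B_k(s)|$ for all $k$ and all real $s>0$. Rings and grids of fixed dimension are examples.

**Lemma 1.** *Let $D_*\triangleq\max\{2,D,\lceil\log_2\log_2N\rceil\}$. Every network has $\tau_\infty\le\min\{D_*,2\lceil\sqrt N\rceil\}$. A $\beta$-doubling network has $\tau_T\le C_\beta T^{\beta/(\beta+1)}$.*

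*Proof.* One breadth-first spanning tree gives $\tau_\infty\le D_*$. For the other bounds, take as roots a maximal set of nodes with pairwise distances greater than $r$. The breadth-first forest grown from them has height at most $r$, and the balls of radius $r/2$ around them are disjoint. If there are several roots, each such ball has more than $r/2$ nodes, so there are at most $2N/r$ roots. Hence $r=2\lceil\sqrt N\rceil$ works.

In the doubling case, cells have at most $(4r)^\beta$ nodes. If $r\ge2T$, then $B_k(T)$ contains at most one root. Otherwise each root $c\in B_k(T)$ satisfies $B_c(r/2)\subseteq B_k(2T)\subseteq B_c(3T)$, so there are at most $(12T/r)^\beta$ such roots. A large enough multiple of $T^{\beta/(\beta+1)}$ therefore works. ■

A $P$-cell can average gradients by sending a point down its tree and partial sums back up. The *cell routine* with integer parameters $S\ge P\ge2$ has three phases.

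1. *Preparation ($C_0P$ iterations).* The root computes pilot estimates $\hat w$ and $\hat H$ by Lemma 2 below. From $z_0=\hat w$ it takes the steps $t=0,1$ of
$$z_{t+1}=z_t-\hat H^{-1}\bar g_t\tag{9}$$
where $\bar g_t$ averages $P$ fresh gradients per node at $z_t$. It then sends $z_2$ to the cell.
2. *Sampling ($S$ iterations).* Each node sums fresh gradients at $z_2$. This phase needs no messages.
3. *Collection ($P$ iterations).* The root gathers the average $\bar g_2$ of these gradients and returns $z=z_3$ from (9).

The integer $C_0$ depends only on $(\Lambda,M)$. A cell that finishes a phase early waits.

**Algorithm 1 (Cell estimation with flooding)**

Fix a $(\tau,T)$-partition. In epoch $\nu=1,2,\ldots$:

- *Adaptation.* Each cell $c$, of size $n_c$, runs the cell routine from scratch with $P=\tau\nu^5$ and $S=\tau\nu^6$. Its output is the *report* $z_{c,\nu}$, which has weight $m_{c,\nu}=n_c\tau\nu^6$.
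- *Flooding.* In each sampling iteration, every node broadcasts a report that it holds and has not yet broadcast, if there is one. It picks the earliest epoch, and then the smallest cell label.
- *Aggregation.* At every time $i$, node $k$ outputs
$$w_{k,i}=\sum m_{c,\nu}z_{c,\nu}\Big/\sum m_{c,\nu}\tag{10}$$
The sums run over the reports it holds with $\nu\ge(i/\tau)^{1/8}$. If there are none, it outputs $0$.

Every message is a query point, a sum of gradients or an estimate. No sample or matrix is transmitted. The schedule does not depend on the data, so the label and weight of each message can be tabulated in advance. Unlike (2), the algorithm needs this one-time topological setup and must store reports.

## 3. MEAN-SQUARE BEHAVIOR OF ONE CELL

In this section we show that a cell becomes statistically efficient in time proportional to $P$, with no logarithmic factor in its size. Fix a $P$-cell with $n$ nodes, and put $p=nP$ and $m=nS$.

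**Lemma 2 (Pilot).** *In $CP$ iterations, on a schedule independent of the data, the root can compute $\hat w$ and a symmetric $\hat H$ with $\|\hat w\|\le\Lambda$ and $\Lambda^{-1}I\le\hat H\le\Lambda I$. With probability at least $1-Cp^{-2}$, they satisfy*

$$\|\hat w-w^o\|\le p^{-2/5},\qquad\|\hat H-H\|\le p^{-1/5}\tag{11}$$

*Proof.* See Appendix A. ■

Write $|Y|_4=(\mathbb E\|Y\|^4)^{1/4}$. For independent zero-mean vectors $Y_b$, expanding the fourth power gives

$$\Big|\sum_bY_b\Big|_4^2\le\sqrt3\sum_b|Y_b|_4^2\tag{12}$$

**Theorem 1 (Cell estimate).** *Under Assumptions 1–2, the output of the cell routine satisfies*

$$\|\mathbb Ez-w^o\|\le\frac Cp,\qquad|z-w^o|_4^2\le\frac Cp,\qquad\mathbb E\|z-w^o\|_H^2\le\frac{2\Gamma+Cp^{-\gamma/5}}{m}+Cp^{-7/5}\tag{13}$$

*Proof.* We condition on the samples used by the pilot. Let $u_t=z_t-w^o$ and $U=\hat H^{-1}(\hat H-H)$, and let $\bar v_t$ be the noise in $\bar g_t$. Then

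$$u_{t+1}=Uu_t-\hat H^{-1}\rho(u_t)-\hat H^{-1}\bar v_t\tag{14}$$

Each batch has at least $p$ samples. Applying (12) conditionally on $z_t$ gives $|\bar v_t|_4\le Cp^{-1/2}(1+|u_t|_4)$. With (8), this yields

$$|u_{t+1}|_4\le C|u_t|_4+Cp^{-1/2}\tag{15}$$

Since $\|u_0\|\le2\Lambda$, we always have $|u_3|_4\le C$. The event on which (11) fails therefore contributes at most $Cp^{-2}$ to the first, second and fourth moments of $u_3$, which (13) allows.

Now suppose that (11) holds, so that $\|U\|\le\Lambda p^{-1/5}$. By (8) and (14), $\|\mathbb Eu_1\|\le Cp^{-3/5}$ and $|u_1|_4\le Cp^{-1/2}$. By (15), $|u_2|_4$ and $|u_3|_4$ are also at most $Cp^{-1/2}$. Taking means in (14) gives

$$\|\mathbb Eu_{t+1}\|\le Cp^{-1/5}\|\mathbb Eu_t\|+C/p\qquad(t=1,2)$$

Hence $\|\mathbb Eu_3\|\le C/p$. Finally, $\bar v_2$ has zero mean and covariance $R(z_2)/m$ given $z_2$, so

$$\mathbb E\|u_3\|_H^2=\mathbb E\|Uu_2-\hat H^{-1}\rho(u_2)\|_H^2+\frac1m\mathbb E\,\mathsf{Tr}\big(\hat H^{-1}H\hat H^{-1}R(z_2)\big)$$

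The first term is at most $Cp^{-7/5}$. Assumption 2 implies $\|R(z_2)-R_v\|\le C(\|u_2\|^\gamma+\|u_2\|^2)$ for all values of $z_2$. The expected trace is therefore at most $2\Gamma+Cp^{-1/5}+Cp^{-\gamma/2}$. ■

The bias in (13) is of order $1/p$, far below the standard deviation. This is what allows the reports of many cells to be averaged without loss.

## 4. EXCESS-RISK OVER THE NETWORK

### 4.1. Matching Bounds at Every Node

**Theorem 2 (Main result).** *Let Assumptions 1–2 hold. There is a constant $C_*=C_*(\Lambda,M,\gamma)$ such that, on every connected network and for every $(\tau,T)$-partition, Algorithm 1 satisfies*

$$\boxed{\ \mathrm{ER}_k(i)\le\frac{\Gamma}{V_k((1-\delta)i)},\qquad\delta\triangleq C_*\Big(\frac\tau i\Big)^{\gamma/8}\ }\tag{16}$$

*for all nodes $k$ and all times $i\le T$ with $\delta\le1/2$.*

*Proof.* See Appendix B. ■

Taking $T=\infty$ gives one strategy for all times. The next result shows that neither $\Gamma$ nor $V_k$ can be improved.

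**Theorem 3 (Lower bound).** *Fix $H$ and $R_v\ge0$ with $\Lambda^{-1}I\le H\le\Lambda I$ and $\Lambda^{-1}\le\mathsf{Tr}(R_v)\le\Lambda$. Let $Q(w,x)=\frac12\|w\|_H^2-x^{\mathsf T}w$ with $x\sim\mathcal N(H\theta,R_v)$ and $\|\theta\|\le1$. These problems satisfy Assumptions 1–2. On every network, every strategy satisfies*

$$\sup_{\theta}\mathrm{ER}_k(i)\ge\frac{\Gamma}{V_k(i)+C}\quad\text{for all }k,i\tag{17}$$

*This holds even if neighbors may exchange raw samples in messages of unlimited size.*

*Proof.* Here $w^o=\theta$, the noise covariance is constant, and $\mathbb E\|v\|^4\le3\Lambda^2\le\Lambda^4$. So the assumptions hold.

Write $H^{-1/2}R_vH^{-1/2}=\Phi\,\mathrm{diag}(s_m)\Phi^{\mathsf T}$ with $\Phi$ orthogonal, and let $\zeta=\Phi^{\mathsf T}H^{1/2}\theta$. In these coordinates, the excess-risk is half the mean-square error. The vector $\Phi^{\mathsf T}H^{-1/2}x$ has independent entries $\mathcal N(\zeta_m,s_m)$, and $w_{k,i}$ depends on only $V=V_k(i)$ samples.

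Give the $\zeta_m$ independent priors with density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$, where $a=(\Lambda M)^{-1/2}$. Then $\|\theta\|\le1$. By the van Trees inequality [21], the Bayes mean-square error of a scalar parameter is at least the reciprocal of the sum of the Fisher informations of the data and of the prior. For $s_m>0$ these are $V/s_m$ and $\pi^2/a^2$. Since $s_m\le\Lambda^2$, coordinate $m$ has error at least $s_m/(V+C)$. Summing and using $\sum_ms_m=2\Gamma$ proves (17). ■

### 4.2. Gain from Cooperation

**Corollary 1 (The transient time is the diameter).** *On every network, Algorithm 1 with $\tau=D_*$ and $T=\infty$ gives*

$$\max_k\mathrm{ER}_k(i)\le\frac{\Gamma}{Ni}\Big(1+C(D_*/i)^{\gamma/8}\Big)\quad\text{for all }i\ge CD_*\tag{18}$$

*Conversely, take any sequence of networks, strategies and times with $i\to\infty$ and $\liminf D/i>0$. For the problems of Theorem 3,*

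$$\liminf\ \max_k\sup_\theta\ \frac{Ni}{\Gamma}\,\mathrm{ER}_k(i)>1$$

*Proof.* The bound (18) follows from (16) and $V_k(t)\ge N(t-D)$. For the converse, let $d(k,k')=D$. Every node is at distance at least $D/2$ from $k$ or from $k'$. Hence $V_k(i)+V_{k'}(i)\le2Ni-N\min\{i,D/2-1\}$. Apply (17) to the node with the smaller cone. ■

The two halves match whenever $\log\log N=O(D)$. This includes all networks of bounded degree.

**Corollary 2 (The whole learning curve).** *On a $\beta$-doubling network, Algorithm 1 with horizon $T=i$ and $\tau=\tau_i$ gives*

$$\mathrm{ER}_k(i)\le\frac{\Gamma}{V_k(i)}\Big(1+C'i^{-\gamma/(8\beta+8)}\Big)\quad\text{for all }k\text{, provided }i\ge C'\tag{19}$$

*Here $C'$ depends on $(\Lambda,M,\gamma,\beta)$ and not on $N$.*

*Proof.* We have $V_k(i)-V_k((1-\delta)i)\le\delta i|B_k(i)|$. Also $V_k(i)\ge\frac i2|B_k(i/2)|\ge2^{-\beta-1}i|B_k(i)|$. Thus $V_k((1-\delta)i)\ge(1-2^{\beta+1}\delta)V_k(i)$. Now apply Lemma 1 and (16). ■

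**Table 1.** Guarantees for fixed problem constants. The symbol $g$ is the spectral gap.

| Strategy | Error | Valid when |
|---|---|---|
| Diffusion [1, 2] | $(1+o(1))\,\Gamma_\mu/(Ni)$ | fixed network, $i\to\infty$ |
| Diffusion [7] | $O(1/(Ni))$ | $i\gtrsim N/g^2$ |
| Accelerated gossip [9, 10] | $\tilde O(1/(Ni))$ | $i\gtrsim g^{-1/2}\times$ logarithms |
| Algorithm 1 | $(1+o(1))\,\Gamma/(Ni)$ | $i\gg D+\log\log N$ |
| Algorithm 1 | $\Gamma/V_k((1-o(1))i)$ | $i\gg\tau$ |
| Any strategy, worst case | at least $\Gamma/(V_k(i)+C)$ | always |

### 4.3. Early Iterations

Theorem 2 needs $i\gg\tau$. Without this condition, the cone is still the right benchmark up to a constant factor in time. In general that factor cannot be removed.

**Theorem 4.** *(a) Let Assumptions 1–2 hold, and let $P_0=\max\{2,\lceil\log_2\log_2N\rceil\}$. Every network admits a strategy in the model of Section 2 with $\mathrm{ER}_k(i)\le\Gamma/V_k(i/C)$ for all $k$ and all $i\ge CP_0$.*

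*(b) Let $k$ be the root of the complete binary tree of depth $i\ge2$, for which $\tau_\infty\le i$. Consider any strategy that learns about the problem only through one gradient value per sample, with messages of unlimited size. There is a problem with $M=1$, $\Lambda=2$ and $\Gamma\le1$ for which $\mathrm{ER}_k(i)\ge c\,2^{-4i/5}$, where $c>0$ is an absolute constant.*

*Proof.* See Appendix C. ■

In part (b), $V_k(t)\ge2^{t-1}$ for $1\le t\le i$. Hence (6) fails on these trees for every fixed $\delta<1/5$ and large $i$. The obstacle is that most gradients in the cone are evaluated by nodes that do not yet know where to query.

## 5. EXAMPLES

The results give optimal learning curves in closed form. Below, "optimal" refers to the worst case over problems with given $H$ and $R_v$, and each formula holds up to a factor $1+o(1)$ as $i\to\infty$, uniformly in $N$.

On a ring with $N$ odd, evaluating (5) gives the optimal excess-risk

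$$\frac{\Gamma}{i^2}\quad\text{for }i\le N/2,\qquad\frac{\Gamma}{Ni-N^2/4}\quad\text{for }i\ge N/2$$

At $i=N$, decentralization therefore costs a factor of $4/3$. On a path at $i=N$, the factor is $4/3$ at the middle node and $2$ at the ends. On a two-dimensional torus, the optimal excess-risk is $3\Gamma/(2i^3)$ until $i$ reaches half the side length.

On bounded-degree expanders and complete binary trees, all nodes reach $\Gamma/(Ni)$ once $i\gg\log N$. In contrast, consider (2) with fixed $\mu$ on the problems of Theorem 3. On any network of bounded degree, the noise of the latest iteration alone contributes order $1/i^2$. Diffusion thus needs $i\gtrsim N$ even to reach the order $1/(Ni)$.

## 6. CONCLUSION

With the gradient and message budget of diffusion, every node can match an efficient estimator that holds all the samples able to reach it, up to a vanishing relative delay. This replaces the fixed-network approximation of [1] by a bound that is uniform over networks and has the optimal constant. We have not optimized the exponent $\gamma/8$ or the dependence of $C_*$ on $\Lambda$ and $M$. The exact slowdown factor for $i=O(\tau)$ remains open.

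## A. PROOF OF LEMMA 2

Let $L=\log p\ge\log2$, and let $\Pi$ be the projection onto $\{\|w\|\le\Lambda\}$.

**Queries.** For $\|w\|\le\Lambda+1$, each coordinate of $\nabla_wQ(w,x)$ has second moment at most a constant $G^2$. Given $\eta\in(0,1]$, put $\eta'=\eta/(2\sqrt M)$ and clip each coordinate to $[-G^2/\eta',G^2/\eta']$. Clipping moves its mean by at most $\eta'$. By Bernstein's inequality, the average of $q$ clipped values deviates from its mean by more than $\eta'$ with probability at most $2\exp(-3q\eta'^2/(10G^2))$.

Thus $CL\eta^{-2}$ fresh samples estimate $\nabla J(w)$ within $\eta$, except with conditional probability $p^{-3}$. We call this an *$\eta$-query*. On a tree with $b$ nodes and height $h$, it takes at most

$$2h+\lceil CL\eta^{-2}/b\rceil\tag{20}$$

iterations. We will make at most $CP$ queries, all at points of norm at most $\Lambda+1$. They all succeed with probability at least $1-Cp^{-2}$, and the accuracy statements below refer to that event.

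**Newton stages.** Suppose $\|w\|\le\Lambda$ and $\|w-w^o\|\le\varepsilon\le1$. Make $\varepsilon^2$-queries at $w,w+\varepsilon e_1,\ldots,w+\varepsilon e_M$, with results $g_0,\ldots,g_M$. By Assumption 1, $(g_j-g_0)/\varepsilon$ is within $(2\Lambda+2)\varepsilon$ of $He_j$.

Project the matrix with these columns, in Frobenius norm, onto the convex set of symmetric matrices between $\Lambda^{-1}I$ and $\Lambda I$. This set contains $H$, so the result $\hat H$ is within $C\varepsilon$ of $H$. Put $w^+=\Pi(w-\hat H^{-1}g_0)$. With $u=w-w^o$,

$$u-\hat H^{-1}g_0=\hat H^{-1}\big[(\hat H-H)u-\rho(u)-(g_0-\nabla J(w))\big]$$

Hence $\|\hat H-H\|\le C_1\varepsilon$ and $\|w^+-w^o\|\le C_1\varepsilon^2$ for a constant $C_1\ge1$.

When $\varepsilon=y/C_1$ with $y\le1$, we call this a *stage of level $y$*. It turns accuracy $y/C_1$ into $y^2/C_1$, gives $\|\hat H-H\|\le y$, and needs $CLy^{-4}$ samples.

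**The sequence of stages.** Let $b_j=2^{2^j}$ and $y_j=b_j^{-1/8}$, so that $y_{j+1}=y_j^2$. Let $K$ be the largest index with $b_K\le\max\{n,P\}$. Then $0\le K\le P$, because $P\ge2$ and $n\le2^{2^P}$.

Start from $w=0$ and iterate $w\leftarrow\Pi(w-g/\Lambda)$, where $g$ is the result of an $\eta$-query at $w$. After $t$ steps the error is at most $\Lambda(1-\Lambda^{-2})^t+\Lambda\eta$. Constant values of $t$ and $\eta$ therefore give accuracy $y_0/C_1$.

Next run stages of levels $y_0,\ldots,y_K$. Stage $j$ needs $CLb_j^{1/2}$ samples. Since $b_{K+1}>\sqrt p$, the resulting error is at most $p^{-1/16}/C_1$.

Finish with three stages on the whole cell, of levels $p^{-1/16}$, $p^{-1/8}$ and $p^{-1/5}$. These give (11). Each needs at most $CLp^{4/5}\le Cp$ samples, and hence $CP$ iterations by (20).

**Running time.** It remains to fit the start and the stages $0,\ldots,K$ into $CP$ iterations. If $n<P$, the root runs them alone. This takes at most $CL\sum_{j\le K}b_j^{1/2}\le C\sqrt P\log P\le CP$ iterations.

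If $n\ge P$, we build nested trees $\mathcal T_0\subseteq\cdots\subseteq\mathcal T_K$, where $\mathcal T_K$ is the cell. Suppose $\mathcal T_j$ has height $h_j$. For each of its nodes $\ell$, let $\mathcal T_j(\ell)$ consist of $\ell$ and its descendants in $\mathcal T_j$ at most $\lceil h_j/2\rceil$ levels below it. The trees $\mathcal T_j(\ell)$ with $\ell\in\mathcal T_j(\text{root})$ cover $\mathcal T_j$, so

$$|\mathcal T_j|\le\big(\max_\ell|\mathcal T_j(\ell)|\big)^2$$

Let $\mathcal T_{j-1}$ be a largest $\mathcal T_j(\ell)$. By induction, $|\mathcal T_j|\ge b_j$ and $h_j\le\lceil2^{j-K}P\rceil$.

A tree of height at most one is left unchanged by this operation. The tree therefore changes at most $\lceil\log_2P\rceil$ times, and so $|\mathcal T_j|\ge n^{1/(2P)}$ as well. Combining the two size bounds, and using $e^t\ge t$ and $L\le2\log n$, we get

$$|\mathcal T_j|\ge b_j^{3/4}n^{1/(8P)}\ge b_j^{3/4}\frac{L}{16P}$$

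Run the start on $\mathcal T_0$ and stage $j$ on $\mathcal T_j$. Passing $w$ from the root of $\mathcal T_{j-1}$ to the root of $\mathcal T_j$ takes at most $h_j$ iterations. By (20), the total time is at most

$$C\sum_{j=0}^K\big(2^{j-K}P+1+Pb_j^{-1/4}\big)\le CP\qquad■$$

## B. PROOF OF THEOREM 2

Fix $k$ and $i$, and put $\xi=i/\tau$. By choosing $C_*$ large, we may assume that $\xi$ exceeds any given constant. Let $\bar\nu$ be the epoch containing iteration $i$. Since $\sum_{\nu<\bar\nu}\tau\nu^6\le i$, we have $\bar\nu\le3\xi^{1/7}$. Consequently there is an integer

$$W\le C\tau\xi^{7/8}=Ci\,\xi^{-1/8}\tag{21}$$

that bounds each of the following:

- the number $\tau\bar\nu$;
- the length of any of the first $\bar\nu$ epochs;
- the total number of non-sampling iterations in these epochs;
- the total length of the epochs $\nu<\xi^{1/8}$.

We may assume that $7W\le i/2$.

**Step 1: delivery of reports.** This is the pipelining argument of [19]. Suppose a report is formed at time $t$ by a root at distance $d$ from $k$, and that $t+d+2W\le i$. We show that $k$ holds it at time $i$.

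Let $\ell_0,\ldots,\ell_d=k$ be a shortest path from that root. Number the sampling iterations after time $t$ as $1,2,\ldots$. We claim that after sampling iteration $a+s$, node $\ell_a$ has broadcast either the given report or at least $s$ distinct reports since time zero.

We use induction on $a+s$. The case $s=0$ is trivial. Let $s\ge1$, and suppose that neither alternative holds just before sampling iteration $a+s$. By the claim for $(a,s-1)$, node $\ell_a$ has broadcast exactly $s-1$ reports. If $a=0$, it holds the given report. If $a\ge1$, the claim for $(a-1,s)$ shows that it has received either the given report or $s$ distinct reports. In every case it holds an unsent report, so it broadcasts an $s$-th one. This proves the claim.

By time $i$, node $k$ can hold only reports from epochs up to $\bar\nu$ whose roots lie in $B_k(i)$. Since $i\le T$, their number $q$ is at most $\tau\bar\nu\le W$. The given report is one of them. The interval $(t,i]$ contains at least $d+W\ge d+q$ sampling iterations. The claim for $(d,q)$ now shows that $k$ has broadcast the given report, and therefore holds it.

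**Step 2: counting samples.** Let $\bar m$ be the total weight in (10). It equals the number of sampling-phase samples behind the reports used there. Consider $x_{\ell,j}$, where $j$ is a sampling iteration with

$$W<j\le i-d(k,\ell)-4W$$

Its report belongs to an epoch $\nu\ge\xi^{1/8}$. It is formed by time $j+W$, at a root within distance $d(k,\ell)+\tau\le d(k,\ell)+W$ of $k$. By Step 1, it is used in (10). At most $W$ iterations up to time $i$ are non-sampling, so

$$\bar m\ge\sum_\ell\big(i-d(k,\ell)-6W\big)_+\ge V_k(i-7W)\ge i/2\tag{22}$$

**Step 3: the risk.** The set of reports in (10) is deterministic. The reports are independent, because they use disjoint samples. Index them by $b$, with errors $u_b$, epochs $\nu_b$ and parameters $m_b,p_b$ as in Theorem 1. Then

$$m_b/p_b=\nu_b\in[\xi^{1/8},\bar\nu],\qquad p_b\ge\tau\nu_b^5$$

and each epoch contributes at most $\tau$ reports. The error of node $k$ is $u=\sum_bm_bu_b/\bar m$.

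For the bias, Jensen's inequality and (13) give

$$\|\mathbb Eu\|^2\le\frac C{\bar m}\sum_b\frac{m_b}{p_b^2}\le\frac C{\bar m}\sum_{\nu\ge\xi^{1/8}}\tau\cdot\frac1{\tau\nu^4}\le\frac{C\xi^{-3/8}}{\bar m}\tag{23}$$

For the variance, (13) gives $m_b\mathbb E\|u_b\|_H^2\le2\Gamma+C\nu_b^{-\gamma}+C\nu_b^{-1}$. By independence,

$$\mathbb E\|u-\mathbb Eu\|_H^2\le\frac1{\bar m^2}\sum_bm_b^2\,\mathbb E\|u_b\|_H^2\le\frac{2\Gamma+C\xi^{-\gamma/8}}{\bar m}\tag{24}$$

For the remainder in (8), bounds (12) and (13) give $|u-\mathbb Eu|_4^2\le C\bar m^{-2}\sum_bm_b^2/p_b\le C\bar\nu/\bar m$. Together with (23) and $\bar m\ge\xi/2$, this yields

$$\mathbb E\|u\|^3\le C(\bar\nu/\bar m)^{3/2}\le\frac{C\xi^{-2/7}}{\bar m}\tag{25}$$

Insert (22)–(25) into (8), and use $\Gamma\ge1/(2\Lambda^2)$ and then (7):

$$\mathrm{ER}_k(i)\le\frac{\Gamma(1+C\xi^{-\gamma/8})}{V_k(i-7W)}\le\frac{\Gamma}{V_k\big((i-7W)/(1+C\xi^{-\gamma/8})\big)}$$

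By (21), the last argument of $V_k$ is at least $(1-C_*\xi^{-\gamma/8})i$ when $C_*$ is large enough. ■

## C. PROOF OF THEOREM 4

**Part (a).** Work in rounds with $P=P_0,2P_0,4P_0,\ldots$. In each round, order the balls $B_k(P)$ by decreasing size. As in the Vitali covering lemma, keep each ball that is disjoint from those already kept. Every kept ball is spanned by a $P$-cell rooted at its center, and this cell runs the cell routine with $S=P$. Then, for $2P$ iterations, every node broadcasts the earliest report in the order among those it holds from this round. It outputs its earliest such report until the next round ends.

Each $B_k(P)$ meets a kept ball that is at least as large, and the center of that ball is within distance $2P$ of $k$. So node $k$ ends the round with the report of a cell of size at least $|B_k(P)|$. The choice of this cell does not depend on the data. By (13) and Assumption 1, the excess-risk is at most $C/(P|B_k(P)|)\le C/V_k(P)$.

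A round lasts at most $CP$ iterations. For $i\ge CP_0$, the last completed round therefore has $P\ge i/C$. Using (7) and $\Gamma\ge1/(2\Lambda^2)$ to absorb the constant proves (a).

**Part (b).** Let $\varphi(t)=\frac14(1-t^2)_+^2$. For $\theta\in[0,1]$ and $a\in(0,1]$, define two risks by

$$J_\theta'(w)=w-\theta,\qquad\tilde J_\theta'(w)=w-\theta-a^2\varphi\big((w-\theta)/a\big)$$

In both cases the loss is the risk plus $xw$, with $x\sim\mathcal N(0,1)$. The function $\tilde J_\theta''$ is $2$-Lipschitz with values in $[1/2,3/2]$. Since $\tilde J_\theta'(\theta)=-a^2/4$, the minimizer of $\tilde J_\theta$ lies in $[\theta+a^2/6,\theta+a^2/2]$. Both problems satisfy the assumptions with $\Lambda=2$ and $\Gamma\le1$.

Let $y_{\ell,j}$ be the query point of node $\ell$ at time $j$. Under $J_\theta$, a query at $y$ returns $y-(\theta-x)$. Thus $y_{\ell,j}$ is a function of $V=V_\ell(j)$ independent $\mathcal N(\theta,1)$ variables and of the strategy's own randomness. The mean of these variables is sufficient for $\theta$. It has density $f(\cdot-\theta)$, where $f$ is the $\mathcal N(0,1/V)$ density. Conditioning on this mean gives

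$$\int_0^1\mathbb P_\theta(|y_{\ell,j}-\theta|\le a)\,d\theta\le2a\int_{\mathbb R}\max_{\theta\in[0,1]}f(s-\theta)\,ds=2a\Big(1+\sqrt{\tfrac V{2\pi}}\Big)\le4a\sqrt V\tag{26}$$

Let $Z=\sum\sqrt{V_\ell(j)}$, where the sum is over the cone of $(k,i)$. Balls of radius $s$ in the tree have at most $3\cdot2^s$ nodes, so

$$1\le Z\le\sum_{j=1}^i3\cdot2^{i-j+1}\sqrt{6\cdot2^j}\le36\cdot2^i$$

Choose $a=Z^{-1/5}$. Apart from the strategy's randomness, each query point in the cone depends only on earlier gradient values in the cone, and $w_{k,i}$ depends only on gradient values in the cone. By the chain rule, the Kullback–Leibler divergence between the laws of these values under $J_\theta$ and under $\tilde J_\theta$ is at most

$$\frac{a^4}{32}\sum_{(\ell,j)}\mathbb P_\theta(|y_{\ell,j}-\theta|\le a)$$

By (26), this is at most $a^5Z/8=1/8$ for some $\theta$. Pinsker's inequality bounds the total variation distance by $1/4$ for that $\theta$.

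The two minimizers are at least $a^2/6$ apart. For one of the two problems, $w_{k,i}$ therefore misses the minimizer by at least $a^2/12$ with probability at least $3/8$. Strong convexity then gives

$$\mathrm{ER}_k(i)\ge\frac38\cdot\frac14\Big(\frac{a^2}{12}\Big)^2=\frac{Z^{-4/5}}{1536}\ge c\,2^{-4i/5}\qquad■$$
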